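# Negative Storage in the Debye Layer and the Placement of Electroneutral Boundary Conditions: a Study Near Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electroneutral models replace the Debye layers at a cell membrane by a boundary condition that stores ions. One such condition is known to be ill-posed in an example with two identical cations. We ask whether any boundary condition can be both passive and correct to first order in the small dimensionless Debye length $\beta$. We answer this for the equations linearized about a rest state, on the diffusion time scale and with prescribed currents. We first prove that a charged Poisson–Boltzmann layer, in an electrolyte without fixed charge, has exactly as many directions of negative storage capacity as there are species of co-ions. The storage condition with exact ionic excesses and no surface transport is therefore ill-posed for every such electrolyte at every nonzero membrane potential. We then prove that a passive condition correct to first order exists if and only if it is imposed at least one exclusion distance from each face of the membrane. At or beyond this distance, an explicit local model reproduces interior averages of the Poisson–Nernst–Planck solution with error $\mathcal O(\beta^2)$. At any smaller distance, every passive condition has an error at least of order $\beta$.

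## 1. Introduction

The ions in and around a cell obey drift-diffusion equations coupled to the Poisson equation. Following Mori [1], we call this system the *Poisson model*. Its solutions have thin charged layers at the membrane, which are costly to resolve. An *electroneutral model* imposes charge neutrality in the bulk and accounts for the layers in a boundary condition. One would like this condition to have three properties:

- It reproduces the effect of the layers on the bulk, to first order in their thickness.
- It is passive: it never returns more free energy to the bulk than it has received.
- It is imposed at the membrane, so that the layers have no width.

Mori, Jerome and Peskin [2] proposed a condition in which each species supplies a concentration-dependent fraction of the membrane charge. Mori [1] found that, for two identical cations, it reduces to a heat equation with a dynamic boundary condition of the wrong sign, which is ill-posed [3]. He expected this to be generic, and stabilized his example by letting the fractions relax with a short delay. Conditions based on the full Poisson–Boltzmann layer have been derived formally by Chu and Bazant [4] and by Song, Cao and Huang [5], and remain in use [6]. The Poisson model itself has no such instability; Lin and Lyu [7] prove linearized decay near blocking electrodes at a rate independent of the Debye length. We thus ask whether a better boundary condition could have all three properties.

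Our first goal is to locate the defect. We show in Section 3 that the layer's capacity to store neutral combinations of ions is a quadratic form with negative directions. We count these directions exactly when the fixed charge is zero or has the sign of the co-ions, and to within one otherwise. The valences, the number of species and the layer charge are arbitrary. In Section 4 we deduce precisely which rest states make the linearized condition of [2] ill-posed. There are exceptions to the expectation in [1], notably a binary salt without fixed charge. This exception disappears when the layer is treated exactly.

Our second goal is to find how much of the third property must be given up to keep the first two. In Sections 5 and 6 we show that the boundary must be moved into the electrolyte by the *exclusion distance* of the most strongly repelled ion, and that this suffices. The distance goes back to Schofield's work on negative adsorption [8]. Thickening an interface to obtain a positive energy is a known device in wave propagation [9, 10]. Our contributions are the count of negative directions, the sharp distance, its necessity for all passive conditions, and the error estimate. The results on ill-posedness and accuracy concern the equations linearized about rest.

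## 2. Poisson Model

Let a smooth closed surface $\Gamma$ divide a smooth bounded domain $\Omega\subset\mathbb R^3$ into connected regions $\Omega^1$ and $\Omega^2$, with $\partial\Omega^1=\Gamma\subset\Omega$. There are $N\ge2$ species, with valences $z_i\neq0$ and diffusion coefficients $D_i>0$. The fixed charge density $\rho$ is constant in each region. We use the dimensionless variables of [1], with time on the diffusion scale:

$$\partial_tc_i+\nabla\cdot\mathbf F_i=f_i,\qquad \mathbf F_i=-D_ic_i\nabla\mu_i,\qquad \mu_i=\ln c_i+z_i\phi,\tag{1}$$

$$-\beta^2\Delta\phi=\rho+\sum_iz_ic_i.\tag{2}$$

On the face of $\Gamma$ that bounds $\Omega^k$, with outward normal $\mathbf n$ and $l\ne k$,

$$\mathbf F_i\cdot\mathbf n=-j_i^k,\qquad \beta\,\partial_{\mathbf n}\phi^k+\theta^*(\phi^k-\phi^l)=0.\tag{3}$$

Here $\theta^*>0$ is the intrinsic membrane capacitance. The sources $f_i$ and influxes $j_i^k$ are prescribed; transmembrane currents have $j^1=-j^2$. The normal fluxes and $\partial_{\mathbf n}\phi$ vanish on $\partial\Omega$. We write $[\phi]=\phi^1-\phi^2$, and denote by $r$ the distance to $\Gamma$ and by $\bar x$ the nearest point of $\Gamma$. Functions may jump across $\Gamma$, and smoothness refers to each closed region separately.

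A vector $\mu\in\mathbb R^N$ determines bulk values $C_i$ and $\Phi$ through

$$C_i=e^{\mu_i-z_i\Phi},\qquad \rho+\sum_iz_iC_i=0,\tag{4}$$

where we assume that the signs of $\rho$ and the $z_i$ permit neutrality. Set

$$W(p)=\sum_iC_i(e^{-z_ip}-1+z_ip),\qquad \kappa^2=\sum_iz_i^2C_i .$$

A *rest state* has no sources and a constant $\mu$ in each region, which we take independent of $\beta$. Its potential is $\Phi+\psi_\beta$, where $\psi_\beta$ minimizes the strictly convex functional

$$\int_\Omega\Big(\frac{\beta^2}2|\nabla\psi|^2+W(\psi)\Big)+\frac{\beta\theta^*}2\int_\Gamma[\Phi+\psi]^2 .$$

By truncation this potential lies between $\Phi^1$ and $\Phi^2$, and by elliptic regularity it is smooth. The concentrations $c_i^\beta=C_ie^{-z_i\psi_\beta}$ thus have positive upper and lower bounds independent of $\beta$.

We linearize about rest, with unknown $m=\delta\mu$. The perturbation $v$ of the potential solves

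$$-\beta^2\Delta v=\sum_iz_i\,\delta c_i,\qquad \delta c_i=c_i^\beta(m_i-z_iv),\tag{5}$$

with the same boundary conditions as $\phi$. The weak form of the linearized model is

$$B(\partial_tm,\eta)+A(m,\eta)=\langle f,\eta\rangle\equiv\int_\Omega f\cdot\eta+\sum_k\int_\Gamma j^k\cdot\eta^k\tag{6}$$

for all test functions $\eta$, where

$$A^{\rm Po}(m,\eta)=\int_\Omega\sum_iD_ic_i^\beta\nabla m_i\cdot\nabla\eta_i,\qquad B^{\rm Po}(m,\eta)=\int_\Omega\sum_i\delta c_i\,\eta_i .$$

It follows from (5) that $B^{\rm Po}$ is symmetric and that

$$B^{\rm Po}(m,m)=\min_v\Big\{\int_\Omega\Big(\sum_ic_i^\beta(m_i-z_iv)^2+\beta^2|\nabla v|^2\Big)+\beta\theta^*\int_\Gamma[v]^2\Big\}.\tag{7}$$

In each region we give $\mathbb R^N$ the inner product $(m,\eta)=\sum_iC_im_i\eta_i$. Let $P$ be the orthogonal projection onto $U=\{u:(u,z)=0\}$, and write

$$m=u+\varphi z,\qquad u=Pm.$$

Differentiating (4) shows that $u_i=\delta\ln C_i$ and $\varphi=\delta\Phi$.

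## 3. Storage in the Debye Layer

Consider one face of the membrane and let $\xi=r/\beta$. A layer of total charge $\sigma$ satisfies

$$\psi''=W'(\psi),\qquad\psi'(0)=\sigma,\qquad\psi(\infty)=0,\qquad c_i(\xi)=C_ie^{-z_i\psi(\xi)}.\tag{8}$$

The first integral $\psi'^2=2W(\psi)$ gives a unique solution, which is monotone and decays exponentially. Its boundary value $\zeta=\psi(0)$ decreases with $\sigma$ and has the opposite sign. The operator

$$L=-\partial_\xi^2+W''(\psi)$$

with Neumann data is invertible. Hence $\psi$ depends smoothly on $(C,\sigma)$, with exponentially decaying derivatives.

Define the *exclusion distance* and the *excess* of species $i$ by

$$d_i=\int_0^\infty(1-e^{-z_i\psi})\,d\xi,\qquad\gamma_i=-C_id_i,\tag{9}$$

and let $d=\max_id_i$. Integrating (8) gives $\sum_iz_i\gamma_i=\sigma$. Species with $z_i\sigma<0$ are *co-ions* and have $d_i>0$. Those with $z_i\sigma>0$ are *counter-ions*. By (3), the two faces are coupled through

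$$\sigma^1=-\sigma^2=\theta^*[\Phi+\zeta].\tag{10}$$

This determines the charges as smooth functions of $(\mu^1,\mu^2)$. They vanish exactly when $[\Phi]=0$.

Now change $\ln C$ by $u\in U$, holding $\sigma$ fixed. The change $w$ in $\psi$ and the change in the excesses satisfy

$$Lw=\sum_iz_ic_iu_i,\quad w'(0)=0,\qquad\delta\gamma_i=\gamma_iu_i-z_i\int_0^\infty c_iw\,d\xi.\tag{11}$$

We call

$$Q(u,\tilde u)=\sum_i\tilde u_i\,\delta\gamma_i=\sum_i\gamma_iu_i\tilde u_i-\int_0^\infty wL\tilde w\,d\xi\tag{12}$$

the *storage form* of the layer. It is a symmetric form on $U$.

If $\sigma$ also changes, $\delta\psi$ gains the term $\omega\,\delta\sigma$, where $L\omega=0$ and $\omega'(0)=1$. Integration by parts gives $\omega(0)<0$ and $\int\omega L\tilde w\,d\xi=-\tilde w(0)$. Therefore

$$\sum_i\tilde m_i\,\delta\gamma_i=Q(u,\tilde u)+(\tilde\varphi+\tilde w(0))\,\delta\sigma .$$

Linearizing (10), we find

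$$\delta\sigma^1=\theta\Lambda(m),\qquad\Lambda(m)=[\varphi+w(0)],\qquad\frac1\theta=\frac1{\theta^*}-\omega^1(0)-\omega^2(0)>0 .$$

The derivative of $(\gamma^1,\gamma^2)$ with respect to $(\mu^1,\mu^2)$ is thus the symmetric form

$$H(m,\tilde m)=Q^1(u^1,\tilde u^1)+Q^2(u^2,\tilde u^2)+\theta\,\Lambda(m)\Lambda(\tilde m).\tag{13}$$

The quantities $u^1$, $u^2$ and $\Lambda$ can be chosen independently. The last term is the electrical capacitance and is nonnegative, so the sign of $H$ is decided by the storage forms.

**Theorem 1.** *Let $\sigma\ne0$, and let $n$ be the number of species of co-ions.*

*(a) $Q$ has either $n-1$ or $n$ negative eigenvalues.*

*(b) If $\rho\sigma\le0$, and in particular if $\rho=0$, then $Q$ is nondegenerate and has exactly $n$ negative eigenvalues.*

*(c) $Q(u,u)\ge-d\,(u,u)$ for all $u\in U$.*

The proof is in Appendix A. Part (c) also holds for $\sigma=0$, when $Q$ and $d$ vanish.

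For small $\sigma$ we have $\psi=-(\sigma/\kappa)e^{-\kappa\xi}+\mathcal O(\sigma^2)$ and $w=\mathcal O(\sigma)$. Up to errors $\mathcal O(\sigma^2)$, the excesses and the storage form are then

$$\gamma_i^0=\frac{z_iC_i}{\kappa^2}\,\sigma,\qquad Q_0(u,\tilde u)=\frac\sigma{\kappa^2}\sum_iz_iC_iu_i\tilde u_i.\tag{14}$$

On all of $\mathbb R^N$, the form $Q_0$ is nondegenerate and has $n$ negative eigenvalues. The space $U$ is the $Q_0$-orthogonal complement of $\mathbf 1=(1,\dots,1)$, and $Q_0(\mathbf 1,\mathbf 1)=-\rho\sigma/\kappa^2$. The number of negative eigenvalues of $Q_0$ on $U$ is therefore

$$n\ \text{ if }\rho\sigma<0,\qquad n-1\ \text{ if }\rho\sigma\ge0,\tag{15}$$

and $Q_0$ is degenerate on $U$ only if $\rho=0$.

As an example, take $z=(1,-1)$ and $\rho=0$. Then $U$ is spanned by $\mathbf 1$, and $Q_0$ vanishes on it. The exact layer has $\gamma_1+\gamma_2=\sqrt{\sigma^2+4\kappa^2}-2\kappa$, and one finds

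$$\frac{Q(\mathbf 1,\mathbf 1)}{(\mathbf 1,\mathbf 1)}=-\frac{1-\operatorname{sech}(\zeta/2)}\kappa,\qquad d=\frac2\kappa\big(1-e^{-|\zeta|/2}\big).$$

At fixed charge, adding salt to the bulk lowers the excess of salt in the layer.

## 4. Electroneutral Models and Ill-Posedness

An electroneutral model retains (1) and replaces (2) by (4), so that $c_i=C_i$ and $\phi=\Phi$ at every point. The *storage condition* at the membrane is

$$\mathbf F_i\cdot\mathbf n=\beta\,\partial_t\gamma_i-j_i.\tag{16}$$

The *exact closure* takes $\gamma_i$ from (8)–(10). The *linear closure* of [2] takes $\gamma_i=\gamma_i^0$ and $\sigma^1=-\sigma^2=\theta[\Phi]$, with a constant $\theta>0$. Differentiating the linear closure gives (13) again, with $Q_0$ in place of $Q$ and $\Lambda=[\varphi]$. In both cases the linearized model is (6) with

$$A(m,\eta)=\int_\Omega\sum_iD_iC_i\nabla m_i\cdot\nabla\eta_i,\qquad B(m,\eta)=\int_\Omega(Pm,P\eta)+\beta\int_\Gamma H(m,\eta).$$

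We call it *ill-posed* if, without sources, it has smooth solutions $e^{s_jt}m_j$ with $Pm_j\not\equiv0$ and $s_j\to+\infty$.

**Theorem 2.** *Fix a rest state with $[\Phi]\ne0$, and let $\beta$ be sufficiently small. The linearized model is ill-posed if and only if the storage form on some face has a negative eigenvalue. In particular:*

*(a) The linear closure is ill-posed if and only if some face has $n\ge2$, or has $n=1$ and $\rho\sigma<0$.*

*(b) The exact closure is ill-posed in all these cases, and also whenever one of the regions has no fixed charge.*

*Proof.* If $H\ge0$, then $B(m,m)$ bounds $\int(Pm,Pm)$ and is nonincreasing along solutions. This excludes growth.

Suppose that $H(m_*,m_*)<0$ for some $m_*\in\mathbb R^{2N}$. We work in $H^1$ modulo the constant vector $z$, which represents an additive constant in the potential. The null space of $A$ consists of the piecewise constant functions. By (13), $B$ is positive definite on this space when $\beta$ is small. Let $V_0$ be its $B$-orthogonal complement. On $V_0$, the form $A$ is an equivalent inner product, and $B$ is represented by a compact self-adjoint operator.

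Consider the functions $Y(\bar x)\max(1-r/\epsilon,0)\,m_*$, with $Y$ in a finite-dimensional space of smooth functions on $\Gamma$. Their bulk contribution to $B$ is $\mathcal O(\epsilon)$, so $B$ is negative definite on them for small $\epsilon$. The dimension is arbitrary and $V_0$ has finite codimension. The operator therefore has infinitely many negative eigenvalues $\nu_j\to0$.

Its eigenfunctions satisfy $B(m_j,\eta)=\nu_jA(m_j,\eta)$ for $\eta\in V_0$, and trivially for piecewise constant $\eta$. Thus $e^{s_jt}m_j$ is a solution, with $s_j=-1/\nu_j$. It is smooth by elliptic regularity, and $B(m_j,m_j)<0$ forces $Pm_j\not\equiv0$. Statements (a) and (b) follow from (15) and Theorem 1, since $\rho=0$ implies $n\ge1$. ∎

One might hope that the surface transport terms derived in [1, 4] restore stability. They do not, even for a flat membrane between two half spaces, because they vanish on solutions that depend only on $r$ and $t$. For $s>0$, such solutions of the bulk equations are

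$$e^{st}e^{-\sqrt s\,Rr}m,\qquad R=(D^{-1}P)^{1/2},\quad D=\operatorname{diag}(D_i).$$

The boundary condition says that $m$ is a null vector of the form $\sum_k(DRm^k,\eta^k)+\beta\sqrt s\,H(m,\eta)$. The first term depends only on $(u^1,u^2)$ and is positive definite in these variables. By (13), there is one growing solution for each negative eigenvalue of $Q^1$ or $Q^2$, with $s$ proportional to $\beta^{-2}$.

## 5. Displaced Model

We now end the electroneutral region at a distance $\beta h^k$ from face $k$, where $h^k\ge0$ is a constant. Let $\Omega_h$ be the union of the sets $\Omega^k\cap\{r>\beta h^k\}$. We identify each displaced face with $\Gamma$ by normal projection, and let $J$ be its area element relative to that of $\Gamma$. Boundary values, including those in $\langle f,\eta\rangle$, are taken on the displaced faces.

The ions of the omitted strip are assigned to the boundary, whose content becomes

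$$M_i=hC_i+\gamma_i=C_i(h-d_i).$$

The *displaced model* consists of (1) and (4) in $\Omega_h$, the exact closure, and

$$J\,\mathbf F_i\cdot\mathbf n=\beta\big(\partial_tM_i-\nabla_\Gamma\cdot(D_iM_i\nabla_\Gamma\mu_i)\big)-j_i.\tag{17}$$

For $h=0$ this is the surface conservation law of [4].

The nonlinear model has a free energy identity. Since $H$ is symmetric at every $(\mu^1,\mu^2)$, the excesses form the gradient of a function of these variables. By (4), $C$ is the gradient of $\sum_iC_i-\rho\Phi$. Hence $M=\nabla_\mu G$ for a function $G$ with Hessian

$$H_h(m,\eta)=H(m,\eta)+\sum_kh^k(Pm^k,P\eta^k).$$

Multiply (1) by $\mu_i$, sum, and use (4) and (17). For smooth solutions without sources we obtain

$$\frac d{dt}\Big(\int_{\Omega_h}\sum_iC_i(\ln C_i-1)+\beta\int_\Gamma(\mu\cdot M-G)\Big)=-\int_{\Omega_h}\sum_iD_iC_i|\nabla\mu_i|^2-\beta\int_\Gamma\sum_{k,i}D_iM_i|\nabla_\Gamma\mu_i|^2 .$$

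The surface dissipation is nonnegative for all gradients exactly when all $M_i\ge0$, that is, when $h^k\ge d^k$ on both faces. By Theorem 1(c) and (13), the same condition gives $H_h\ge0$. A boundary that holds a nonnegative amount of each ion therefore has nonnegative capacity.

The displacement required is small. Take $\sigma<0$, and let $z_{\max}>0$ be the largest valence. By (9), $d_i$ increases with $z_i$, while $d_i/z_i$ decreases. Since $|\sigma|=\sum_iz_i^2C_i(d_i/z_i)$, we have

$$d\le z_{\max}|\sigma|/\kappa^2.\tag{18}$$

For a capacitance of $1\,\mu\mathrm F/\mathrm{cm}^2$, a membrane potential of $100$ mV, divalent co-ions and $\sum z_i^2c_i\ge150$ mM, this is less than $0.14$ nm.

The linearization of the displaced model is (6) with

$$A^h(m,\eta)=\int_{\Omega_h}\sum_iD_iC_i\nabla m_i\cdot\nabla\eta_i+\beta\int_\Gamma\sum_{k,i}D_iM_i\nabla_\Gamma m_i\cdot\nabla_\Gamma\eta_i,$$

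$$B^h(m,\eta)=\int_{\Omega_h}(Pm,P\eta)+\beta\int_\Gamma H_h(m,\eta).$$

## 6. Displaced Model as Approximation to Poisson Model

### 6.1 Error Estimate

Fix a rest state. Let $e^k$ be the function equal to $z$ in $\Omega^k$ and to zero in the other region, so that $\langle f,e^k\rangle$ is the net current into $\Omega^k$. Since the capacitance is of order $\beta$, a net current of order $\beta$ already changes the membrane potential by order one.

We call a source *admissible* if it has the form $f=f^0+\beta f^1$ with

$$\langle f^0,e^1\rangle=\langle f^0,e^2\rangle=0,\qquad\langle f^1,e^1+e^2\rangle=0 .$$

Here $f^0$ and $f^1$ are independent of $\beta$, and each consists of a density in $C_c^\infty(\Omega^1\cup\Omega^2)$ and smooth influxes $j$. A *probe* $g$ is an admissible source with $j=0$. Probes with $\sum_iz_ig_i=0$ measure the averages $\int\sum_ig_i\,\delta\ln c_i$. Probes $\beta g^1$ can measure $\beta$ times the difference between averages of $\varphi$ in the two regions.

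For sources and solutions proportional to $e^{st}$, equation (6) becomes

$$\mathfrak a(m,\eta)\equiv sB(m,\eta)+A(m,\eta)=\langle f,\eta\rangle.\tag{19}$$

Below, $K$ denotes constants independent of $\beta$.

**Theorem 3.** *Fix $h^k\ge\max(d^k,0)$ for $k=1,2$, an admissible source $f$ and a probe $g$. For small $\beta$ and each $s$ with $\operatorname{Re}s>0$, the linearized Poisson and displaced problems (19) have solutions $m^{\rm Po}$ and $m^h$, unique up to multiples of $e^1+e^2$, and*

$$\langle g,m^{\rm Po}-m^h\rangle=\mathcal O(\beta^2).$$

*If instead the source in (6) is $a(t)f$ with $a\in C_c^\infty(0,\infty)$, then the solutions starting from rest satisfy $|\langle g,m^{\rm Po}(t)-m^h(t)\rangle|\le Ke^t\beta^2$.*

*Proof.* We treat both models at once and show that $\langle g,m\rangle$ has the same expansion in each.

*Coercivity.* Let $\|\eta\|_*^2=A(\eta,\bar\eta)+B(\eta,\bar\eta)$. By (7) for the Poisson model, and by $M_i\ge0$ and $H_h\ge0$ for the displaced model, $\|\eta\|_*$ controls the $L^2$ norms of $\nabla\eta$ and $P\eta$ uniformly in $\beta$. Write

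$$\eta=\eta'+\ell e^1+\ell'(e^1+e^2),$$

where the $\varphi$ component of $\eta'$ has mean zero in each region. The Poincaré and trace inequalities hold uniformly on $\Omega_h$. They give $\|\eta'\|_{H^1}\le K\|\eta\|_*$ and $B(\eta',\bar\eta')\le K\|\eta\|_*^2$. Also $B(e^1,e^1)=\beta\theta|\Gamma|+\mathcal O(\beta^2)$, by (13) or by (31) below. The triangle inequality for $B$ now yields

$$\|\eta'\|_{H^1}+\sqrt\beta\,|\ell|\le K\|\eta\|_*.\tag{20}$$

Since $\operatorname{Re}\mathfrak a(\eta,\bar\eta)\ge\min(1,\operatorname{Re}s)\|\eta\|_*^2$, the Lax–Milgram lemma gives existence and uniqueness among functions of finite norm.

*Approximate solution.* Define

$$\mathfrak a_0(m,\eta)=\int_\Omega\Big(s(Pm,P\eta)+\sum_iD_iC_i\nabla m_i\cdot\nabla\eta_i\Big),$$

$$\mathfrak b(m,\eta)=\int_\Gamma\Big(sH(m,\eta)+\sum_{k,i}D_i\gamma_i\nabla_\Gamma m_i\cdot\nabla_\Gamma\eta_i\Big).$$

Let $m^0$ solve

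$$\mathfrak a_0(m^0,\eta)=\langle f^0,\eta\rangle\ \text{ for all }\eta,\qquad\mathfrak b(m^0,e^1)=\langle f^1,e^1\rangle.\tag{21}$$

The first equation is a Neumann problem, whose solution is smooth and unique up to multiples of $e^1$ and $e^2$. The second fixes it up to $e^1+e^2$, because $\mathfrak b(e^1,e^1)=s\theta|\Gamma|\neq0$.

In Appendix B we construct, for each model, a function $\tilde m$ with $\|\tilde m-m^0\|_{L^1}\le K\beta^2$, equal to $m^0$ when $j=0$. Its residual $\mathcal R_f(\eta)=\mathfrak a(\tilde m,\eta)-\langle f,\eta\rangle$ satisfies

$$|\mathcal R_f(\eta)|\le K\beta\|\eta\|_{H^1}\tag{22}$$

for all $\eta$. For fixed smooth $\eta$ with $\partial_{\mathbf n}\eta=0$ on $\Gamma\cup\partial\Omega$, it satisfies

$$\mathcal R_f(\eta)=\beta\big(\mathfrak b(m^0,\eta)-\langle f^1,\eta\rangle\big)+\mathcal O(\beta^2).\tag{23}$$

By (21) and (23), $\mathcal R_f(e^1)=\mathcal O(\beta^2)$, while $\mathcal R_f(e^1+e^2)=0$. Then (20) and (22) give $|\mathcal R_f(\eta)|\le K\beta\|\eta\|_*$, and hence $\|m-\tilde m\|_*\le K\beta$.

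*Duality.* We gain a further power of $\beta$ by the usual duality argument. Let $q^0$ solve (21) with $g$ in place of $f$. Its residual obeys the same bound, so the symmetry of $\mathfrak a$ gives

$$\langle g,m-\tilde m\rangle=\mathfrak a(q^0,m-\tilde m)-\mathcal R_g(m-\tilde m)=-\mathcal R_f(q^0)+\mathcal O(\beta^2).$$

Since $\partial_{\mathbf n}q^0=0$, we may apply (23):

$$\langle g,m\rangle=\langle g,m^0\rangle+\beta\big(\langle f^1,q^0\rangle-\mathfrak b(m^0,q^0)\big)+\mathcal O(\beta^2).\tag{24}$$

The explicit terms are the same for both models, which proves the first estimate.

*Time dependence.* On the line $\operatorname{Re}s=1$, the constants above are bounded by a polynomial in $|s|$ and in finitely many derivatives of $m^0$ and $q^0$. Those derivatives grow polynomially in $|s|$, by the energy estimate and repeated use of Neumann regularity in (21). The Laplace transform of $a$ decays faster than any power along this line, and inversion gives the second estimate. ∎

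### 6.2 Necessity of the Displacement

Keep the linearized bulk equations in $\Omega_h$, with no flux through $\partial\Omega$, but allow any condition on the displaced faces. It may depend on $\beta$, be nonlocal, and involve internal variables. For a real solution $e^{st}m$ with $s>0$, $m\in H^1(\Omega_h)$ and $j=0$, the boundary receives free energy at the rate $e^{2st}\mathcal P$, where

$$\mathcal P=\int_\Gamma\sum_{k,i}m_i\,J\mathbf F_i\cdot\mathbf n=\langle f,m\rangle-\mathfrak a_0^h(m,m)\tag{25}$$

and $\mathfrak a_0^h$ is $\mathfrak a_0$ with the integral restricted to $\Omega_h$.

We call the condition *passive* if $\mathcal P\ge0$ for all such solutions. This holds whenever the boundary has a nonnegative quadratic free energy that grows no faster than energy is supplied to it. For the displaced model, $\mathcal P=\beta\mathfrak b_h(m,m)$, where $\mathfrak b_h$ is $\mathfrak b$ with $H_h$ and $M_i$ in place of $H$ and $\gamma_i$. That model is therefore passive under the hypothesis of Theorem 3.

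**Theorem 4.** *Fix $h^1,h^2\ge0$ with $h^k<d^k$ for some $k$, and fix $s>0$. There are a real probe $f$ and a constant $c>0$, both independent of $\beta$, with the following property. For all small $\beta$ and every passive condition on the displaced faces, any solution $m$ with source $f$ satisfies*

$$\langle f,m^{\rm Po}-m\rangle\ge c\beta .$$

*Proof.* Let $f=f^0$ be a real probe, and let $m^0$ solve (21). Integration by parts shows that

$$\mathcal R(\eta)=\mathfrak a_0^h(m^0,\eta)-\langle f,\eta\rangle$$

is an integral over the displaced faces, where $\partial_{\mathbf n}m^0=\mathcal O(\beta)$. It vanishes for $\eta=e^1$ and $\eta=e^2$. The trace and Poincaré inequalities therefore give $|\mathcal R(\eta)|\le K\beta\,\mathfrak a_0^h(\eta,\eta)^{1/2}$.

Put $\eta=m-m^0$. By passivity and (25),

$$\begin{aligned}\langle f,m\rangle&\le2\langle f,m\rangle-\mathfrak a_0^h(m,m)\\&=2\langle f,m^0\rangle-\mathfrak a_0^h(m^0,m^0)-2\mathcal R(\eta)-\mathfrak a_0^h(\eta,\eta)\\&\le\langle f,m^0\rangle+(\mathfrak a_0-\mathfrak a_0^h)(m^0,m^0)+K\beta^2 .\end{aligned}$$

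The middle term in the last line is an integral over the omitted strips. It equals $\beta(\mathfrak b_h-\mathfrak b)(m^0,m^0)+\mathcal O(\beta^2)$. We compare with (24) for the Poisson model, which does not involve $h$, and obtain

$$\langle f,m^{\rm Po}-m\rangle\ge-\beta\,\mathfrak b_h(m^0,m^0)-K\beta^2.\tag{26}$$

The constant $K$ does not depend on the boundary condition.

It remains to choose $f$ so that $\mathfrak b_h(m^0,m^0)<0$. By hypothesis, some $M_i^k$ is negative. Let $m^*$ have a single nonzero component, the $i$-th in $\Omega^k$, equal to $\chi(r)Y(\bar x)$. Here $\chi$ is a cutoff equal to one near $r=0$, and $Y$ is a Laplace–Beltrami eigenfunction of $\Gamma$. If its eigenvalue is large, then $\mathfrak b_h(m^*,m^*)<0$.

The function $m^*$ solves the Neumann problem in (21) for a smooth density $f^*$ with $\langle f^*,e^1\rangle=\langle f^*,e^2\rangle=0$. Approximate $f^*$ in $L^2$ by a smooth, compactly supported $f$ with the same property. By the $H^2$ estimate for the Neumann problem, a close enough $f$ has a solution on which $\mathfrak b_h$ is negative.

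Finally, $\mathfrak b_h(m^0,e^1)=\mathfrak b(m^0,e^1)=0$ and $\mathfrak b_h(e^1,e^1)>0$. Thus $m^0$ minimizes $\mathfrak b_h$ among the solutions for this $f$, and (26) completes the proof. ∎

Theorem 4 concerns passivity and does not exclude stable conditions that fail to be passive. The relaxed condition of [1], whose delay is $\beta^2$ in our units, has

$$\mathcal P=\beta s\int_\Gamma\Big(\theta[\varphi]^2+\frac{Q_0^1(u^1,u^1)+Q_0^2(u^2,u^2)}{1+\beta^2s}\Big).$$

This form is indefinite in exactly the cases of Theorem 2(a). The delay weakens the negative term at high frequencies and leaves its sign unchanged.

## 7. Conclusion

At a charged face with co-ions, no boundary condition has all three properties listed in the introduction. For the linearized equations, passivity and first-order accuracy are compatible exactly when the boundary is displaced by at least the largest exclusion distance on each face. The local condition (17) then achieves both, without relaxation variables. The ill-posedness found in [1] reflects a property of the Poisson–Boltzmann layer itself, whose storage form has one negative direction for each co-ion when there is no fixed charge.

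Theorem 1 and the free energy identity hold for the nonlinear layer and the nonlinear model. We have not proved well-posedness or an error estimate for large departures from rest. Nor have we treated voltage-gated currents, or accuracy on the faster time scale of the action potential. When $\rho\sigma>0$, Theorem 1 determines the number of negative directions only to within one.

## Appendix A. Proof of Theorem 1

Reversing the signs of $z$, $\rho$, $\sigma$ and $\psi$ if necessary, we assume $\sigma<0$. Then $\psi$ decreases strictly from $\zeta>0$ to $0$, and the co-ions are the cations.

**Part (a).** By (12), $Q(u,u)\le\sum_i\gamma_iu_i^2$. Thus $Q$ is negative definite on the vectors of $U$ supported on the co-ions, which form a space of dimension at least $n-1$. We may also write (12) as

$$Q(u,u)=\int_0^\infty\Big(w'^2+\sum_ic_i(u_i-z_iw)^2-\sum_iC_iu_i^2\Big)d\xi .$$

Suppose $u\in U$ is supported on the counter-ions, for which $c_i\ge C_i$. The integrand is then at least

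$$\sum_{z_i<0}C_i\big((u_i-z_iw)^2-u_i^2\big)=w^2\sum_{z_i<0}z_i^2C_i\ge0.$$

These vectors form a space of dimension at least $N-n-1$, so there are at most $n$ negative eigenvalues.

**Counting sign changes.** The other two parts use the variation-diminishing property of the exponential kernel. For a finite sequence or a function on an interval, let $S$ be the number of sign changes, ignoring zeros. Let $T$ be the number of sign changes after a positive term has been appended at the end. Coefficients of exponentials are read in order of increasing exponent. Functions of $\xi$ are read toward the membrane, in order of increasing $\psi$.

We need the rules of Descartes and Laguerre [11, Part V, Chapter 1]:

- A nonzero sum $\sum_jb_je^{\alpha_jp}$ with distinct real exponents has at most $S(b)$ real zeros in $p$.
- If $g$ is integrable and piecewise continuous on a bounded interval, and not almost everywhere zero, then $\int e^{\alpha p}g(p)\,dp$ has at most $S(g)$ real zeros in $\alpha$.

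Write $\hat y(\alpha)=\int_0^\infty e^{\alpha\psi}y\,d\xi$.

**Lemma.** *Let $y$ decay exponentially and solve $Ly=\sum_jb_je^{\alpha_j\psi}$, where the exponents are distinct, $b\ne0$ and $\sum_jb_j=0$. Evaluate $\hat y$ on any finite increasing sequence.*

*(i) If $y'(0)=0$, then $S(\hat y)\le S(b)-1$.*

*(ii) If $y'(0)\le0$, then $T(\hat y)\le T(b)-1$.*

*Proof.* The sum $\sum_jb_je^{\alpha_jp}$ vanishes at $p=0$, so it has at most $S(b)-1$ positive zeros. For large $p$ it has the sign of the last nonzero $b_j$. Restricting to $0<p\le\zeta$, we get $S(Ly)\le S(b)-1$ and $T(Ly)\le T(b)-1$.

On each component of $\{y\ne0\}\subset[0,\infty)$, the function $|y|$ attains a maximum. If this occurs at $\xi>0$, or if $y'(0)=0$, then $yy''\le0$ there. Since $W''>0$, the function $Ly$ has the sign of $y$ at that point. Hence $S(y)\le S(Ly)$ in case (i).

If $y'(0)<0$, a maximum at $\xi=0$ requires $y(0)>0$. That component comes last and is matched by the appended positive term. Hence $T(y)\le T(Ly)$ in case (ii).

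Now change variables to $p=\psi(\xi)$. The second rule, with $g=y/|\psi'|$, gives $S(\hat y)\le S(y)$. For the bound on $T$, extend $g$ by a small constant $\epsilon>0$ on $(\zeta,\zeta+1)$. The new transform has at most $T(y)$ zeros and is positive for large $\alpha$. For small $\epsilon$ it retains the nonzero signs of $\hat y$ on the given sequence. Thus $T(\hat y)\le T(y)$. ∎

Set $\alpha_i=-z_i$. At fixed charge, $\sum_iz_i\,\delta\gamma_i=0$. By (11), the self-adjoint operator on $U$ that represents $Q$ is therefore

$$u\mapsto\big(\delta\gamma_i/C_i\big)_i=\big(-d_iu_i-z_i\hat w(\alpha_i)\big)_i .$$

An eigenvector with eigenvalue $-\lambda$ satisfies

$$(\lambda-d_i)u_i=z_i\hat w(\alpha_i).\tag{27}$$

In both cases below, $\lambda$ differs from every $d_i$. Then $u_i$ depends only on $z_i$, and we may merge species of equal valence by adding their concentrations. We order the remaining species by increasing $\alpha_i$.

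**Part (c).** Suppose there is an eigenvector with $\lambda>d$. In (11) the coefficients are $b_i=z_iC_iu_i$, and they sum to zero. By (27), $b_i$ has the sign of $\hat w(\alpha_i)$. The lemma gives $S(b)\le S(b)-1$, a contradiction.

**Part (b).** Here $\rho\ge0$. Suppose that $u\ne0$ satisfies (27) with $\lambda=0$. We compare $w$ with the infinitesimal dilation $\xi\psi'$ of the layer. For $a>0$, put

$$y_a=a\,\xi\psi'-w.$$

Integration by parts in (9) gives $d_i=-z_i\,\widehat{\xi\psi'}(\alpha_i)$. With (27), this yields

$$\hat y_a(\alpha_i)=(u_i-a)\frac{d_i}{z_i},\qquad\frac{d_i}{z_i}>0.\tag{28}$$

From (8), $L(\xi\psi')=-2\psi''=2(\rho+\sum_iz_ic_i)$. Therefore

$$Ly_a=2a\rho+\sum_i\alpha_iC_i(u_i-2a)e^{\alpha_i\psi},\qquad y_a'(0)=a\sigma<0.\tag{29}$$

The coefficients in (29), including $2a\rho$ at exponent zero, sum to zero. Note that $u-a$ appears in (28) and $u-2a$ in (29).

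First suppose that $u$ is constant, say $u=\mathbf 1$. Then $\rho=0$, so there are at least two distinct valences. By (29), $Ly_{1/2}=0$, and so $y_{1/2}$ is a multiple of $\psi'$. Hence $y_1=(\mathrm{const}+\xi/2)\psi'$ changes sign at most once, and $\hat y_1$ has at most one zero. This contradicts (28).

Now suppose that $u$ is not constant, so that the coefficient sequence $b$ in (29) is nonzero. Its signs are obtained from those of $u-2a$ by reversing the terms with $\alpha_i<0$ and inserting a term at $\alpha=0$. We claim that

$$T(b)\le T(u-2a)+1.$$

Only the junction at $\alpha=0$ matters. Compare the nearest nonzero terms of $u-2a$ on its two sides, counting the appended term. If their signs agree, the junction contributes no change before the operation and exactly one after. If they differ, it contributes one before and at most two after. If there is no nonzero term on the left, the insertion adds at most one. This proves the claim.

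The lemma and (28) now give

$$T(u-a)\le T(u-2a)\qquad\text{for every }a>0 .$$

We iterate until $2^ja$ exceeds every $u_i$, and conclude that $T(u-a)\le1$ for every $a>0$. It follows that

$$u_i\le\max(u_j,0)\qquad\text{for }i<j,$$

since otherwise an intermediate value of $a$ would produce the signs $+,-,+$. The same holds for the null vector $-u$. Choose the sign of $u$ so that its last entry is nonnegative. The two sets of inequalities then show that $u$ is nonnegative and nondecreasing.

Since $\sum_i\alpha_iC_i=\rho\ge0$, some $\alpha_i$ is positive. Let $u_*$ be the entry of $u$ at the first such index. The condition $u\in U$ reads

$$0=\sum_i\alpha_iC_i(u_i-u_*)+\rho u_* .$$

Every term on the right is nonnegative. Thus $u$ is constant, a contradiction.

We have shown that $Q$ is nondegenerate on the convex parameter set

$$\Big\{(C,\sigma):\ C_i>0,\ \ \sum_i z_iC_i\le0,\ \ \sigma<0\Big\}.$$

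The number of negative eigenvalues is therefore constant on this set. Raising the concentration of an anion, we reach a point with $\rho>0$, and there we take $|\sigma|$ small. By (14) and (15), the number is $n$. ∎

## Appendix B. Residual Estimates

Choose $r_0$ so that $\{r\le3r_0\}$ is a tubular neighborhood of $\Gamma$ inside $\Omega$. Let $\chi(r)$ be a smooth cutoff equal to one for $r\le r_0$ and to zero for $r\ge2r_0$. Let $\tilde r$ be a smooth function of $r$ with slope in $[0,1]$, equal to $r$ for $r\le2r_0$ and constant for $r\ge3r_0$. Put

$$E=e^{-\delta\tilde r/\beta},$$

where $\delta>0$ is small and, in particular, less than the decay rates of all the layer profiles. The trace inequality on the level surfaces of $r$ gives

$$\int_\Omega E|\eta|\le K\beta\|\eta\|_{H^1}.\tag{30}$$

**A comparison estimate.** Let $V\ge V_0>0$ and $\epsilon\ge0$. Suppose that

$$-\beta^2\Delta X+VX=\mathcal O(\beta E+\epsilon),\qquad\beta\partial_{\mathbf n}X^k+\theta^*(X^k-X^l)=\mathcal O(\beta)\ \text{ on }\Gamma,$$

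and that $\partial_{\mathbf n}X=0$ on $\partial\Omega$. Then $X=\mathcal O(\beta E+\epsilon)$.

Indeed, $-\beta^2\Delta E+VE\ge V_0E/2$ for small $\delta$ and $\beta$, while $\beta\partial_{\mathbf n}E=\delta$ and $[E]=0$ on $\Gamma$. For large $K$, the functions $K(\beta E+\epsilon)\pm X$ are thus supersolutions. Testing with their negative parts shows that they are nonnegative. The membrane term has the right sign because $X\mapsto\min(X,0)$ is monotone.

**Poisson model.** By (8) and (10), the function $\Phi+\chi\psi(r/\beta)$ satisfies the boundary conditions of the rest state exactly, and the equation up to $\mathcal O(\beta E)$. Apply the comparison estimate to $\psi_\beta-\chi\psi(r/\beta)$, with $V$ a mean value of $W''$. This gives

$$c_i^\beta=C_i+\chi\,(c_i(r/\beta)-C_i)+\mathcal O(\beta E).$$

Next let $m=u+\varphi z$ be smooth, with $\partial_{\mathbf n}m=0$ on $\partial\Omega$. Let $\delta\psi(\bar x,\xi)$ be the variation of the solution of (8) and (10) caused by the boundary values of $m$ at $\bar x$. It satisfies

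$$L\,\delta\psi=\sum_iz_i(c_i-C_i)u_i(\bar x),\qquad\delta\psi'(\bar x,0)=\delta\sigma.$$

Since $u=u(\bar x)+\mathcal O(r)$, the function $\varphi+\chi\,\delta\psi(\bar x,r/\beta)$ satisfies (5) up to $\mathcal O(\beta E+\beta^2)$, and the membrane condition up to $\mathcal O(\beta)$. By the comparison estimate, it differs from $v$ by $\mathcal O(\beta E+\beta^2)$. Hence

$$\delta c_i=C_iu_i+\chi\,\pi_i(\bar x,r/\beta)+\mathcal O(\beta E+\beta^2),\qquad\pi_i=(c_i-C_i)u_i(\bar x)-z_ic_i\,\delta\psi .$$

Now $\int_0^\infty\pi_i\,d\xi=\delta\gamma_i$, and the volume element is $(1+\mathcal O(r))\,dr\,dA$. Using (30), we obtain

$$B^{\rm Po}(m,\eta)-\int_\Omega(Pm,P\eta)=\begin{cases}\mathcal O(\beta)\|\eta\|_{H^1}&\text{for all }\eta,\\[2pt]\beta\int_\Gamma H(m,\eta)+\mathcal O(\beta^2)&\text{for fixed smooth }\eta.\end{cases}\tag{31}$$

We correct $m^0$ for the resistance of the layer by setting

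$$\tilde m_i=m_i^0-\beta\chi\,\partial_rm_i^0(\bar x)\int_{r/\beta}^\infty(e^{z_i\psi}-1)\,d\xi .$$

The correction is $\mathcal O(\beta E)$ and vanishes when $j=0$. By (7), it contributes at most $K\beta\|\eta\|_{L^2}$ to $B^{\rm Po}(\tilde m,\eta)$. For $\eta$ as in (23) it contributes $\mathcal O(\beta^2)$, because $B^{\rm Po}$ is symmetric and the $\delta c_i$ associated with $\eta$ are bounded.

Let $\nabla_\parallel$ be the gradient along the level surfaces of $r$. Since $c_ie^{z_i\psi}=C_i$, differentiation gives

$$c_i^\beta\nabla\tilde m_i=C_i\nabla m_i^0+\chi\,(c_i(r/\beta)-C_i)\nabla_\parallel m_i^0+\mathcal O(\beta E).$$

Insert this in $A^{\rm Po}(\tilde m,\eta)$. The last term contributes $\mathcal O(\beta)\|\eta\|_{H^1}$ in general, and $\mathcal O(\beta^2)$ for smooth $\eta$. After integration by parts on each level surface, the middle term is bounded by $K\int E|\eta|$, to which (30) applies. For smooth $\eta$ it equals

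$$\beta\int_\Gamma\sum_{k,i}D_i\gamma_i\nabla_\Gamma m_i^0\cdot\nabla_\Gamma\eta_i+\mathcal O(\beta^2).$$

Together with (21) and (31), this proves (22) and (23).

**Displaced model.** Take $\tilde m=m^0$ on $\Omega_h$. Integration by parts gives

$$\mathcal R_f(\eta)=\int_\Gamma\sum_{k,i}\big(JD_iC_i\partial_{\mathbf n}m_i^0-j_i^0\big)\eta_i+\beta\,\mathfrak b_h(m^0,\eta)-\beta\langle f^1,\eta\rangle,$$

where $j^0$ is the influx belonging to $f^0$ and all values are taken on the displaced faces. The bracket vanishes at $r=0$, so it is $\mathcal O(\beta)$ there. Integrating the gradient term of $\mathfrak b_h$ by parts on $\Gamma$ and using the trace inequality, we obtain (22).

For (23), let $\eta$ be smooth with $\partial_{\mathbf n}\eta=0$. Removing the strips changes $\mathfrak a_0(m^0,\eta)$ by

$$-\beta(\mathfrak b_h-\mathfrak b)(m^0,\eta)+\mathcal O(\beta^2).$$

Moving the surface terms from the displaced faces back to $\Gamma$ changes them by $\mathcal O(\beta^2)$. For the term $\int_\Gamma j^0\cdot\eta$ this uses $\partial_{\mathbf n}\eta=0$, and the other terms already carry a factor $\beta$. Adding these contributions and using (21) gives (23). ∎
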